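# A Data-Rate Theorem for Certifiably Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episode-level certificates against $\ell_\infty$ observation attacks that must remain valid in every environment, even when the learned model is wrong. Our construction, called QUARC, uses the model to quantize observations online and measures the quantizer's sensitivity on unattacked episodes. It turns any policy that is robust at radius $r$ into a certified policy with memory. The certified radius is $r/\sqrt H$ up to logarithmic factors, where $H\ge1$ bounds the expected code length of an episode under the model, at a resolution slightly finer than $r$.

We also prove a converse, plant by plant. Consider keeping a fully actuated $d$-dimensional linear system with $\|A\|_\infty\le2$ inside a box for $T$ steps, and let $h=\sum_{|\lambda|>1}\log|\lambda|$, summed over the eigenvalues of $A$. Suppose that $h>0$, disturbances are small, and $T$ is large. Then the best radius certifiable from polynomially many episodes is $1/\sqrt{hT}$ up to logarithmic factors, although the true robust radius is constant. The converse applies to every learner that must be sound for unknown, trajectory-dependent rewards. If $h=0$ and there are no disturbances, a radius of order $1/(d\log(edT))$ is certifiable.

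## 1 Introduction

A reinforcement learning (RL) policy acts on sensor readings, and small corruptions of those readings can compound over an episode. An episode-level *certificate* is a proven lower bound on the expected reward under every attack of a given radius.

Two approaches provide such certificates for continuous control. CAROL, by Yang, Anderson and Chaudhuri [1], runs an abstract interpreter through a learned model. Its guarantee assumes a bound on model error at every state and action, and its error term can grow exponentially with the horizon $T$. Policy smoothing [2] needs no model. However, it pays for all $dT$ scalar readings in an episode, so noise of scale $\sigma$ yields an $\ell_\infty$ radius of order $\sigma/\sqrt{dT}$. This leaves two questions. What is a model worth if it cannot be trusted? Which property of a system limits how long it can be certified?

Our answer to both is the rate at which the system produces information. The classical data-rate theorem identifies
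$$h=\sum_{|\lambda|>1}\log|\lambda|$$
as the channel rate needed to stabilize a linear plant [3, 4]. We show that the same number governs certification, although the problem contains no communication constraint. Our contributions are as follows:

- We give a certificate that is sound in every environment with bounded reward. It needs no accurate model, no Lipschitz bound, and no restriction on the transition noise (Theorem 1).
- We show that every robust policy can be made certifiable in closed loop, at a radius set by the code length of its episodes under the model (Theorem 2). For an $e^\gamma$-Lipschitz model, expansion enters through $\sqrt{\gamma T}$ instead of $e^{\gamma T}$ (Proposition 3).
- We prove a data-rate theorem for keeping a fully actuated linear plant in a box (Theorem 4). For every unstable $A$ with $\|A\|_\infty\le2$, small disturbances and long horizons, the optimal radius from polynomially many episodes is $1/\sqrt{hT}$ up to logarithms. The converse covers all learners that do not trust a reward model. For a noisy version of the task, it holds however many episodes they collect.

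## 2 Background

**Environments.** An episode $\tau=(s_0,a_0,\dots,s_{T-1},a_{T-1})$ has states $s_t\in\mathbb R^d$ and ends with a total reward $R\in[0,1]$. An *environment* specifies the law of each state given the preceding history, and the law of $R$ given $\tau$. After rescaling, this includes finite-horizon Markov decision processes with bounded rewards. All spaces are standard Borel and all maps are measurable.

**Observation Attacks.** As in state-adversarial MDPs [5], the agent sees $o_t$ in place of $s_t$, while the environment evolves from the true state. A policy may be randomized and may use its past observations and actions. An adversary of radius $\epsilon$ chooses $o_t$ with $\|o_t-s_t\|_\infty\le\epsilon$, using $s_t$, the past, and its own randomness. We write $R(\pi)$ for the expected reward without attack, and $V_\epsilon(\pi)$ for the infimum of the expected reward over these adversaries.

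**Simulators.** A *simulator* consists of a random seed $\omega\sim\mu$ and predictions $z_t(\omega;a_0,\dots,a_{t-1})\in\mathbb R^d$. The seed may include an initial state, transition noise and an ensemble index. The *code length* of an episode at resolution $\rho$ is
$$\Lambda_\rho(\tau)=-\log\mu\{\omega:\ \|z_t(\omega;a_{<t})-s_t\|_\infty\le\rho\ \text{ for all }t<T\}.$$
For example, if the simulator picks uniformly among $n$ deterministic models and one of them tracks the episode within $\rho$, then $\Lambda_\rho\le\log n$.

## 3 Problem Formulation

A *learner* is given $\epsilon$ and plays $N$ episodes. It sees true states and rewards and may act adaptively, so it can also rehearse attacks on itself. It returns a policy $\pi$ and a number $v$. The learner is *$\delta$-sound* if
$$\Pr[\,v>V_\epsilon(\pi)\,]\le\delta\quad\text{in every environment.}$$
A learner may have a guess about the environment built in, but it must stay sound when the guess is wrong.

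Our main example is the **box task**. Fix $A\in\mathbb R^{d\times d}$ whose maximum absolute row sum satisfies $\|A\|_\infty\le2$, and let
$$s_0\sim\mathrm{Unif}[-1,1]^d,\qquad s_{t+1}=As_t+a_t+w_t.$$
The disturbance sequence $(w_t)$ is drawn in advance, independently of everything else, with $\|w_t\|_\infty\le1/2$. An episode is *safe* if $\|s_t\|_\infty\le1$ for all $t<T$. Safe episodes earn reward 1 and others earn 0. In the **noisy box task**, this reward is multiplied by an independent fair bit. The sum defining $h$ runs over the eigenvalues of $A$ with multiplicity, so $h\le d\log2$.

The policy $a_t=-Ao_t$ is safe under every attack of radius $1/4$, for every $T$. The question is how much of this robustness a sound learner can prove. We say that a learner *certifies radius $\epsilon$* on a task if it is $0.1$-sound and, on that task, returns $v\ge1/4$ with probability at least $1/2$.

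## 4 Learning Algorithm

QUARC (**QU**antized **A**dversarial **R**obustness **C**ertificates) takes a base policy $\pi$, a simulator, a tolerance $r>0$, and a parameter $L\in\{1,2,4,\dots\}$. These may come from any earlier training phase. Set
$$\rho=\frac{r}{6\sqrt L}.$$

**Quantization in QUARC.** The quantizer handles one scalar reading, given a forecast distribution $F$ on $\mathbb R$. It is constant near the median $m$ of $F$, so small perturbations of an expected reading have no effect. Its shape elsewhere depends on the tails of $F$.

Define $q_j=2^{j/2}\rho$, $p_0=\rho$ and $p_{j+1}=p_j+q_j+2\rho$. Let $j$ be the least index with $0\le j<\log_2L$ such that
$$F\{z:|z-m|\ge p_j+q_j+\rho\}\ \ge\ e^{-2^j}.\tag{1}$$
If there is none, let $j=\log_2L$. Write $b=2^j$, $p=p_j$ and $q=q_j$. For $x\ge0$, put
$$u(m+x)=-u(m-x)=\begin{cases}0,&x\le p,\\ \sinh\big(b(x-p)/q\big)/\sinh b,&p\le x\le p+q,\\ (x-p)/q,&x\ge p+q.\end{cases}$$
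On input $x$, the quantizer emits a symbol $y\in\mathbb Z$ with probability
$$K(y\mid x)\ \propto\ \max\{0,\,1-|u(x)-y|\}^2.$$
The input always lies in the emitted symbol's *cell* $I_y=\{x:|u(x)-y|<1\}$. Let $I_y^\rho=I_y+[-\rho,\rho]$.

> **Algorithm 1: The filtered policy $\bar\pi$**
>
> 1. Let $\Omega$ be the set of all seeds.
> 2. At time $t$, for each coordinate $i=1,\dots,d$:
>    - Let $F$ be the law of $z_{t,i}$ under $\mu(\cdot\mid\Omega)$, or a point mass at 0 if $\mu(\Omega)=0$. Build the map $u_{t,i}$ and its quantizer from $F$.
>    - Draw $y\sim K(\cdot\mid o_{t,i})$ and let $\hat s_{t,i}$ be the midpoint of $I_y$.
>    - Remove from $\Omega$ all seeds with $z_{t,i}\notin I_y^\rho$.
> 3. Play $a_t\sim\pi(\cdot\mid\hat s_{\le t},a_{<t})$ and return to step 2 for the next time.

**Certification in QUARC.** The map $u$ is nondecreasing, so its interval abstraction sends $[x-\epsilon,x+\epsilon]$ to $[u(x-\epsilon),u(x+\epsilon)]$. The certificate adds up the squared widths of these intervals. No interval is propagated through the policy or the dynamics.

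> **Algorithm 2: The certificate**
>
> 1. Run $\bar\pi$ for $N$ fresh episodes without attack. In each one, record $R$ and
> $$W=\sum_{t,i}\big(u_{t,i}(s_{t,i}+\epsilon)-u_{t,i}(s_{t,i}-\epsilon)\big)^2.$$
> 2. Let $\hat R$ and $\hat\kappa$ be the sample means of $R$ and $\min(W,1)$. Let $\zeta=\sqrt{\log(4/\delta)/N}$.
> 3. Return $\bar\pi$ and $v=\max\{0,\ \hat R-7\sqrt{\hat\kappa}-8\zeta\}$.

## 5 Theoretical Analysis

We first establish soundness, then bound what the certificate loses, and finally state the data-rate theorem. Appendix B contains the proofs. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Soundness).** *For every environment, simulator, base policy and radius $\epsilon$,*
$$V_\epsilon(\bar\pi)\ \ge\ R(\bar\pi)-7\sqrt{\mathbb E\min(W,1)},$$
*where the expectation is over unattacked episodes. Algorithm 2 is $\delta$-sound. Both claims hold even if the adversary sees all earlier symbols.*

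This also bounds the drop from nominal to attacked reward, which is the robustness property considered in [1].

**Theorem 2 (Achievability).** *Suppose that $\epsilon\le r/(6L)$ and that unattacked episodes of $\bar\pi$ satisfy $\mathbb E\Lambda_\rho\le H$. With probability at least $1-\delta$, Algorithm 2 returns*
$$v\ \ge\ V_r(\pi)-500\,\frac{\epsilon}{r}\sqrt{L\,\big(H+dT\,e^{-L}\big)}-16\zeta.$$

For $1\le H\le dT$, choosing $L$ between $\log(edT/H)$ and twice that value makes the middle term
$$O\Big(\frac\epsilon r\sqrt{H\log(edT/H)}\Big).$$
Apart from their effect on $H$, the dimension and horizon enter only through a logarithm. Nobody has to know or verify $V_r(\pi)$. A poor model increases $H$ and weakens the certificate, but cannot invalidate it.

The next result bounds $H$ for a learned one-step model. It makes no assumption on the residuals, which may combine model error with state-dependent noise.

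**Proposition 3 (Lipschitz models).** *Let $f(\cdot,a)$ be $e^\gamma$-Lipschitz in $\ell_\infty$ for every $a$, with $\gamma\ge0$. Define $\eta_0=s_0$ and $\eta_t=s_t-f(s_{t-1},a_{t-1})$. There is a simulator, built from $f$, $\rho$ and $T$, for which every episode satisfies*
$$\Lambda_\rho\ \le\ 1+C(d+\log T)\Big(\gamma T+\sum_{t<T}\log\big(1+\|\eta_t\|_\infty/\rho\big)\Big).$$

For instance, suppose a fixed physical motion is sampled more and more finely, while $\gamma T$ and $\sum_t\|\eta_t\|_\infty/r$ stay bounded. The certified radius then decreases only polylogarithmically in $T$.

Our main result shows that the square-root dependence on information is necessary for each unstable plant in the box task.

**Theorem 4 (Data-rate theorem).** *There is an absolute constant $N_0$ such that the following hold for every $A$ with $\|A\|_\infty\le2$, on both the box task and the noisy box task.*

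*(a) If $h=0$ and $w_t=0$, then QUARC, given $A$ as its guess and $N_0$ episodes, certifies radius*
$$\epsilon=\frac{c}{d\log(edT)}.$$

*(b) Let $h>0$. There is $\bar w>0$, depending only on $d$ and $h$, with the following property. If $\|w_t\|_\infty\le\bar w$ and $hT\ge Cd^2\log(ed^2/h)$, then QUARC, given $A$ as its guess and $N_0$ episodes, certifies radius*
$$\epsilon=\frac{c}{\sqrt{hT\,\log(ed/h)}}.$$

*(c) Let $h>0$ and $hT\ge Cd^2\log(2N)$. No learner with $N$ episodes certifies a radius $\epsilon\le1$ with*
$$\epsilon\ \ge\ C\,\Gamma\sqrt{\frac{\log(2N)}{hT}},\qquad \Gamma=\min\big\{\sqrt{\log(edT)},\ \Gamma_A\big\},$$
*where $\Gamma_A<\infty$ depends only on $A$. On the noisy box task, this holds for every $N$ with both occurrences of $\log(2N)$ replaced by 1.*

*In (a) and (b), $v$ is within $0.1$ of the optimal nominal reward with probability at least $0.9$.*

Under the conditions of (b) and (c), the theorem has three consequences. First, for a fixed unstable plant and fixed $N\ge N_0$, the optimal radius has order exactly $T^{-1/2}$. Second, with polynomially many episodes it equals $1/\sqrt{hT}$ within a factor $O(\log(edT))$ on either side, uniformly over plants. The stable modes, the Jordan structure and the conditioning of the eigenvectors play no further role. Third, with noisy rewards, more data cannot move the limit.

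The converse uses a fixed perturbation sequence that does not depend on the policy. This sequence makes the observations look like those of the same plant receiving small random kicks. In the unstable directions, the gap between the true and observed states depends only on *future* kicks, so no controller can cancel it. Over time, the true trajectory violates a hidden linear constraint that the training episodes almost never violate.

## 6 Related Work

**Certifiable Robustness in RL.** Zhang et al. [5] introduced state-adversarial MDPs and bounded the reward loss by a worst-case one-step divergence. Episode-level certificates use abstract interpretation [1] or smoothing [2, 6, 7]; see [8] for a survey. When its model assumption holds, CAROL is not subject to our converse. Huang et al. [9] study the limits of certifying plans under model mismatch from scarce data. We know of no earlier characterization of the certifiable radius by a dynamical invariant.

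**Smoothing and Privacy.** The link between privacy and certification is due to Lécuyer et al. [10]. Projection and adaptive masking reduce the effective dimension of static smoothing [11, 12]. The barriers in [13, 14] concern particular classes of smoothing certificates, whereas Theorem 4(c) allows arbitrary learners and policies.

The closest technique to our filter is Roth and Roughgarden's median mechanism [15]. We borrow its idea of answering predictable queries from a median and charging the others to a shrinking hypothesis set. Our tail-adapted quantizer has bounded error, uses no hidden threshold, and charges sensitivity directly to information gained. Theorem 1 is a truncated form of Hellinger subadditivity (see [16]), which we prove for completeness.

**Control under Information Constraints.** Data-rate theorems [3, 4] and estimation entropy [17] count the bits needed for control and tracking. Our code-length estimates follow their covering arguments. Eysenbach et al. [18] relate compression to robustness in RL, and Mo and Sinopoli [19] exploit unstable modes for sensor attacks. Our converse combines the classical shadowing construction for expanding systems with a correlation test in the style of fingerprinting lower bounds [20]. Hiding fresh randomness in small cells is a standard device in distribution-free inference [21].

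## 7 Discussion

An untrusted model helps certification by predicting observations. For the unstable linear plants studied here, the part that cannot be predicted sets the limit for every sound learner.

Several limitations remain. The uniform bounds differ by logarithmic factors, and the converse covers only linear plants. It also uses rewards that depend on the whole trajectory, so it does not apply to a verifier that trusts a given stage reward. QUARC needs a robust base policy and does not find one. Conditioning a general simulator can be computationally expensive. Approximate forecasts preserve Theorem 1 if they depend only on earlier symbols and actions, but Theorem 2 uses exact conditioning. Our constants are large, and we report no experiments.

## Appendix A: Symbols

| Definition | Symbol |
|---|---|
| True, observed, filtered and simulated state | $s_t,\ o_t,\ \hat s_t,\ z_t$ |
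| Attack radius, base tolerance, resolution | $\epsilon,\ r,\ \rho$ |
| Code length and a bound on its mean | $\Lambda_\rho,\ H$ |
| Sum of squared interval widths | $W$ |
| Entropy of the plant | $h$ |

Logarithms are natural unless marked. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the Euclidean operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## Appendix B: Proofs

### B.1 The quantizer

**Lemma 5.** *Fix a forecast $F$ and let $\iota(y)=-\log F(I_y^\rho)$.*

1. *Each cell is an open interval of half-length at most $r$.*
2. *For all $x,x'$, we have $1-\sum_y\sqrt{K(y\mid x)K(y\mid x')}\le2\,(u(x)-u(x'))^2$.*
3. *If $\epsilon\le r/(6L)$, then for every $x$,*
$$\big(u(x+\epsilon)-u(x-\epsilon)\big)^2\le120\,(\epsilon/\rho)^2\Big(\mathbb E_{y\sim K(\cdot\mid x)}\,\iota(y)+e^{-L}\Big).$$

*Proof.* (1) The cell $I_0$ has half-length $p+q$, and the others have half-length $q$. Since $1+2j\le2.5\cdot2^{j/2}$ for integers $j\ge0$,
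$$p+q=\rho\Big(1+2j+\sum_{i=0}^j2^{i/2}\Big)\le6\cdot2^{j/2}\rho\le r.$$

(2) When $u(x)$ has fractional part $t$, the vector $\sqrt{K(\cdot\mid x)}$ is the normalization of $(1-t,t)$, placed on two adjacent symbols. As a function of $u$, it moves continuously with speed $1/((1-t)^2+t^2)\le2$. The left side of (2) is half the squared distance between two such vectors.

(3) We first bound $\iota$ from below. Let $y\ne0$. If $j=0$, then $I_y^\rho$ lies strictly on one side of the median and has mass at most $1/2$. If $j\ge1$, it lies in $\{|z-m|>p_{j-1}+q_{j-1}+\rho\}$. This set has mass below $e^{-b/2}$ because condition (1) fails at $j-1$. In both cases,
$$\iota(y)\ge b/2\qquad(y\ne0).\tag{2}$$
Next, $\iota(0)$ is at least the tail mass in condition (1). That mass is at least $e^{-b}$ unless $b=L$. Together with (2), this gives
$$\iota(y)+e^{-L}\ge e^{-b}\qquad\text{for all }y.\tag{3}$$

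Let $\varphi=\big(\min(u^2,1)+\sinh^{-2}b\big)^{1/2}$. The probability of a nonzero symbol is at least $\min(u(x)^2,1)$. Also $b/\sinh^2b\le2e^{-b}$ for $b\ge1$. By (2) and (3),
$$b\,\varphi(x)^2\le2\,\mathbb E\iota+2\,(\mathbb E\iota+e^{-L})\le4\,(\mathbb E\iota+e^{-L}).$$

On the two sinh pieces, $u'=(\sqrt b/\rho)\varphi$. On the other pieces, $0\le u'\le(\sqrt b/\rho)\varphi$. Since $|\varphi'|\le u'$ almost everywhere, $\log\varphi$ is $(\sqrt b/\rho)$-Lipschitz. We have $\epsilon\sqrt b/\rho\le6L\epsilon/r\le1$, so $\varphi\le e\,\varphi(x)$ on $[x-\epsilon,x+\epsilon]$. Therefore
$$\big(u(x+\epsilon)-u(x-\epsilon)\big)^2\le4e^2(\epsilon/\rho)^2\,b\,\varphi(x)^2.$$
The claim follows from $16e^2<120$. ∎

### B.2 Proof of Theorem 1

By conditioning on its seed, we may take the adversary to be deterministic. Record all states, symbols and actions, and the reward. Observations and quantizers are functions of the earlier record. The attack therefore changes only the conditional laws of the $n=dT$ symbols, say from $K_i$ to $K_i'$.

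Let $\mathcal F_{i-1}$ be generated by the record just before symbol $i$, and let $\mathcal F_n$ be generated by the whole record. The $i$-th summand $W_i$ of $W$ is $\mathcal F_{i-1}$-measurable. All expectations below are taken without attack. Define
$$Z_0=1,\qquad Z_i=Z_{i-1}\sqrt{K_i'(y_i)/K_i(y_i)}.$$
Then $Z_i^2$ is a supermartingale. Lemma 5(2) gives $\mathbb E[Z_i\mid\mathcal F_{i-1}]\ge Z_{i-1}(1-2W_i)$. The attacked reward is at least
$$\mathbb E[Z_n^2R]\ \ge\ R(\bar\pi)-\mathbb E(1-Z_n^2)_+.$$

Let $\sigma$ be the first $i\ge0$ for which $i=n$, or $Z_i>2$, or $W_1+\dots+W_{i+1}>1$. This is a stopping time. With $\kappa=\mathbb E\min(W,1)$,
$$1-\mathbb EZ_\sigma\le\mathbb E\sum_{i\le\sigma}2Z_{i-1}W_i\le4\kappa.$$
Since $\mathbb EZ_\sigma^2\le1$, it follows that $\mathbb E(1-Z_\sigma)^2\le8\kappa$. In each of the three stopping cases,
$$(1-Z_n^2)_+\le2|1-Z_\sigma|+\mathbf 1\{W>1\}.$$
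The reward lost is thus at most $2\sqrt{8\kappa}+\kappa\le7\sqrt\kappa$.

For the empirical claim, Hoeffding's inequality gives $|\hat R-R(\bar\pi)|\le\zeta$ except with probability $\delta/2$. Its relative-entropy form, together with $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$, gives $|\sqrt{\hat\kappa}-\sqrt\kappa|\le\zeta$ except with probability $\delta/2$. When both hold,
$$R(\bar\pi)-7\sqrt\kappa-16\zeta\ \le\ v\ \le\ V_\epsilon(\bar\pi).\tag{4}$$
∎

### B.3 Proof of Theorem 2

Without attack, $\|\hat s_t-s_t\|_\infty\le r$ by Lemma 5(1). The filter is therefore a randomized adversary of radius $r$ for $\pi$, and $R(\bar\pi)\ge V_r(\pi)$.

Let $\Omega_i$ be the seed set after symbol $i$. A seed that tracks the realized episode within $\rho$ is never removed. Hence $\mu(\Omega_n)\ge e^{-\Lambda_\rho}$, which is positive almost surely. By construction, $\iota_i(y_i)=\log\big(\mu(\Omega_{i-1})/\mu(\Omega_i)\big)$, so
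$$\sum_i\iota_i(y_i)\le\Lambda_\rho.$$
This inequality holds episode by episode, so feedback from symbols to later states does not affect it.

Apply Lemma 5(3) conditionally on each $\mathcal F_{i-1}$ and sum:
$$\kappa\le\mathbb EW\le120\cdot36\,L\,(\epsilon/r)^2\big(H+dTe^{-L}\big).$$
Substitute this into (4), using $7\sqrt{4320}<500$. ∎

### B.4 Proof of Proposition 3

Let $z_t=f(z_{t-1},a_{t-1})+(\rho/2)\omega_t$, omitting the first term at $t=0$. The vectors $\omega_t\in\mathbb Z^d$ are independent. With probability $1-1/(2T)$, set $\omega_t=0$. Otherwise draw its coordinates independently, giving $k\in\mathbb Z$ probability proportional to $(1+|k|)^{-2}$. The normalizing sum is below 3.

We exhibit one tracking seed. Let $\rho x_t$ and $\rho x_t^+$ be the $\ell_\infty$ errors before and after adding the correction. If $x_t\le1$, take $\omega_t=0$. Otherwise round the error to the lattice, so that $x_t^+\le1/4$ and $\|\omega_t\|_\infty\le2x_t+1/2$. With $x_{-1}^+=0$,
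$$\log(1+x_t)\le\log(1+x_{t-1}^+)+\gamma+\log(1+\|\eta_t\|_\infty/\rho).$$
Each rounding step lowers $\log(1+x)$ by at least $\frac12\log(1+x_t)$. Summing gives
$$\sum_{t:\,x_t>1}\log(1+x_t)\le2\gamma T+2\sum_t\log(1+\|\eta_t\|_\infty/\rho).$$
The negative log-probability of a rounding step is at most
$$\log(2T)+d\log\big(12(1+x_t)^2\big)\le C(d+\log T)\log(1+x_t).$$
The remaining steps contribute at most 1 in total. ∎

### B.5 Proof of Theorem 4(a) and (b)

**A volume bound.** For $\ell\ge1$, let $\mathcal K=\{x:\|A^kx\|_\infty\le1\text{ for }0\le k\le\ell\}$. We claim that
$$-\log\operatorname{vol}\mathcal K\le h\ell+Cd^2\log(2d\ell).\tag{5}$$
The set $\mathcal K$ contains the ellipsoid $x^\top\Sigma x\le1$, where $\Sigma=\sum_{k=0}^\ell(A^k)^\top A^k$. Its volume is therefore at least $(2/\sqrt d)^d(\det\Sigma)^{-1/2}$.

Take a complex Schur basis $x_1,\dots,x_d$ for $A$, with $|\lambda_1|\le\dots\le|\lambda_d|$. On the span of $x_1,\dots,x_j$, the matrix $A$ is a diagonal matrix of norm $|\lambda_j|$ plus a strictly triangular matrix of norm at most $\|A\|_F\le2\sqrt d$. Products with $d$ strictly triangular factors vanish. Expanding the $k$-th power gives
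$$|A^kx_j|\le(1+2\sqrt d\,\ell)^d\max(1,|\lambda_j|)^\ell\qquad(k\le\ell).$$
Hadamard's inequality $\det\Sigma\le\prod_j\sum_k|A^kx_j|^2$ now proves (5).

**The simulator.** Take $r=1/4$ and the base policy $a_t=-A\hat s_t$. Then $V_r(\pi)$ is the optimal nominal reward. Let $z_0=\omega_0$ and $z_{t+1}=Az_t+a_t+\omega_{t+1}$. The vectors $\omega_t$ are independent and uniform on $[-2,2]^d$ when $\ell$ divides $t$, and are zero otherwise.

Suppose $\|w_t\|_\infty\le\bar w:=\rho\,2^{-\ell-1}$. Consider a block of $\ell$ steps that starts with $\ell_\infty$ error at most 1 before its correction. The correction puts the error in $(\rho/2)\mathcal K$ with probability $(\rho/8)^d\operatorname{vol}\mathcal K$. The error then stays at most $\rho/2+2^\ell\bar w=\rho$ throughout the block. The next block starts with error at most $2\rho+\bar w\le1$. By (5),
$$\Lambda_\rho\le\lceil T/\ell\rceil\big(h\ell+d\log(8/\rho)+Cd^2\log(2d\ell)\big).\tag{6}$$

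**Part (a).** Take $\ell=T$, and let $L$ be the least power of two that is at least $\log(edT)$. Then (6) gives $\Lambda_\rho\le Cd^2\log(edT)$, and $dTe^{-L}\le1$. The middle term in Theorem 2 is at most $C\epsilon d\log(edT)$.

**Part (b).** Let $L$ be the least power of two that is at least $\log(ed/h)$. Put $x=d^2/h\ge d$ and $\ell=\lceil C_1x\log(ex)\rceil$. For a large absolute constant $C_1$, the bracket in (6) is at most $2h\ell$. The hypothesis on $T$ gives $T\ge\ell$, so $\Lambda_\rho\le4hT$. Also $dTe^{-L}\le hT$. The middle term in Theorem 2 is at most $C\epsilon\sqrt{hT\log(ed/h)}$.

In both parts, a small enough $c$ makes this term at most $0.05$ and ensures $\epsilon\le r/(6L)$. For the latter in (b), use $hT\ge\log(ed/h)$. Finally, take $\delta=0.1$ and choose $N_0$ so that $16\zeta\le0.05$. ∎

### B.6 Proof of Theorem 4(c)

Let $k\ge1$ be the dimension of the real invariant subspace of $A$ belonging to the eigenvalues with $|\lambda|>1$. We first choose coordinates on it that are adapted to the $\ell_\infty$ constraint. The choice resembles the balancing of leverage scores in optimal design.

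**Lemma 6.** *There are $U\in\mathbb R^{d\times k}$, an invertible $M\in\mathbb R^{k\times k}$ of spectral radius below 1, and a positive diagonal matrix $D$ of trace 1 such that*
$$AU=UM^{-1},\qquad M^\top M+U^\top DU=I.\tag{7}$$
*With $\beta=\operatorname{tr}(U^\top DU)$, every row of $U$ has squared norm at most $2\beta$, and $\beta\ge h/4$.*

*Proof.* Take any basis $U_0$ of the subspace and write $AU_0=U_0M_0^{-1}$. For a probability vector $\chi\in\mathbb R^d$, set
$$D=\tfrac12\operatorname{diag}\chi+\tfrac1{2d}I,\qquad Q=\sum_{j\ge0}(M_0^j)^\top U_0^\top DU_0M_0^j,\qquad X_i(\chi)=(U_0Q^{-1}U_0^\top)_{ii}.$$
The matrix $Q$ is positive definite, and each $X_i$ is continuous. Apply Kakutani's fixed-point theorem to $\chi\mapsto\arg\max_{\chi'}\sum_i\chi_i'X_i(\chi)$. It yields a $\chi$ supported on the indices that maximize $X_i(\chi)$.

Fix this $\chi$, and put $U=U_0Q^{-1/2}$ and $M=Q^{1/2}M_0Q^{-1/2}$. The identity $Q=U_0^\top DU_0+M_0^\top QM_0$ gives (7). Row $i$ of $U$ has squared norm $X_i$, and
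$$\beta=\sum_iD_{ii}X_i\ge\tfrac12\max_iX_i.$$

Since $\|A\|_\infty\le2$, each row of $AU$ has squared norm at most $8\beta$. By (7), $M^{-\top}M^{-1}-I=(AU)^\top D(AU)$. Let $\sigma_j$ be the singular values of $M^{-1}$, whose product is $e^h$. Taking traces,
$$8\beta\ge\sum_j(\sigma_j^2-1)\ge\sum_j\log\sigma_j^2=2h.$$
∎

**The hidden signal.** Let $G=(I-MM^\top)^{1/2}$. Let $g=(g_0,\dots,g_{T-1})$ consist of independent uniform vectors in $\{\pm1\}^k$. Define, backward in time,
$$\xi_T=0,\qquad \xi_t=M\xi_{t+1}+Gg_t,\qquad \psi_t=U\xi_t.$$
Thus $\psi_t$ depends only on $g_t,g_{t+1},\dots$, and by (7),
$$A\psi_t=\psi_{t+1}+AUGg_t.\tag{8}$$
Let $\Phi$ be the linear map $g\mapsto(D^{1/2}\psi_t)_{0\le t<T}$. Set
$$\Gamma_A=\beta^{-1/2}\sum_{j\ge0}\|UM^jG\|_\infty<\infty.$$

**Lemma 7.** *We have $\|\Phi\|\le2$ and $\|\Phi\|_F^2\ge\beta T-k$. With probability at least $0.99$, $\max_t\|\psi_t\|_\infty\le5\Gamma\sqrt\beta$.*

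*Proof.* Let $G'=(I-M^\top M)^{1/2}$, so that $|D^{1/2}\psi_t|=|G'\xi_t|$. Since $\|M\|\le1$, the Halmos dilation [22]
$$\begin{pmatrix}M&G\\G'&-M^\top\end{pmatrix}$$
is orthogonal. Applying it to $(\xi_{t+1},g_t)$ gives
$$|\xi_t|^2+|G'\xi_{t+1}-M^\top g_t|^2=|\xi_{t+1}|^2+|g_t|^2$$
for any real input $g$. Extend the recursion by $g_{-1}=0$ and sum over $-1\le t<T$. This gives $\sum_t|G'\xi_{t+1}-M^\top g_t|^2\le|g|^2$. The triangle inequality then yields $|\Phi g|\le2|g|$.

By telescoping, $\operatorname{Cov}\xi_t=I-M^{T-t}(M^{T-t})^\top$. Hence
$$\|\Phi\|_F^2=\sum_t\operatorname{tr}\big((I-M^\top M)\operatorname{Cov}\xi_t\big)=\beta T-\|M\|_F^2+\|M^{T+1}\|_F^2\ge\beta T-k.$$

Each coordinate of $\psi_t$ is a weighted sum of independent signs, with variance at most $2\beta$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ all coordinates have absolute value at most
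$$2\sqrt{\beta\log(200dT)}\le5\sqrt{\beta\log(edT)}.$$
They are also always at most $\Gamma_A\sqrt\beta$ in absolute value. ∎

**The test and the attack.** Define a linear statistic of the true trajectory by
$$S_g(\tau)=\sum_{t<T}\psi_t^\top Ds_t.$$
For a fixed safe episode, $\sum_ts_t^\top Ds_t\le T$. By Lemma 7, $S_g$ is then a weighted sum of signs whose squared weights total at most $4T$. For $\theta\ge0$, it follows that
$$\Pr_g[S_g(\tau)>\theta]\le e^{-\theta^2/(8T)}.\tag{9}$$
Put $\alpha=4(\theta+41\sqrt T)/(\beta T)$. If $\alpha\max_t\|\psi_t\|_\infty\le\epsilon$, let the adversary $\nu_g$ play $o_t=s_t-\alpha\psi_t$. Otherwise let it do nothing.

**Lemma 8.** *Suppose that*
$$\beta T\ge\max(2d,6400),\qquad d\alpha\sqrt\beta\le0.01,\qquad 5\Gamma\alpha\sqrt\beta\le\epsilon\le1.\tag{10}$$
*For any policy independent of $g$, the probability that the episode under $\nu_g$ is safe and has $S_g\le\theta$ is at most $0.04$.*

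*Proof.* Consider the process in which $o_t=s_t-\alpha\psi_t$ for every $g$. By Lemma 7, except with probability $0.01$ it coincides with $\nu_g$ and perturbs by at most 1. By (8),
$$o_{t+1}=Ao_t+a_t+w_t+\alpha AUGg_t.\tag{11}$$
Let $\bar o_t$ be $o_t$ clipped to $[-2,2]^d$, and let $Y=\sum_t\psi_t^\top D\bar o_t$. On a safe episode with perturbations at most 1, clipping has no effect, so
$$S_g=Y+\alpha|\Phi g|^2.\tag{12}$$

We first bound $Y$. Shifting the uniform law on the cube by a vector $x$ changes it by at most $\|x\|_1/2$ in total variation. Since $\mathbb E\|\psi_0\|_1\le d\sqrt{2\beta}$, the law of $(o_0,g)$ is within $0.01$ of the law under which $o_0$ is uniform and independent of $g$. By (11), the same bound holds for the joint law of $g$ and all observations.

Work under the independent law. Then $o_0,\dots,o_t$ are functions of $o_0$, the disturbances, the policy's randomness, and $g_0,\dots,g_{t-1}$. Write
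$$Y=\sum_t\langle g_t,c_t\rangle,\qquad (c_t)_t=\Phi^\top\big((D^{1/2}\bar o_t)_t\big).$$
The vector $g_t$ appears only in $\psi_0,\dots,\psi_t$, so $c_t$ depends only on $\bar o_0,\dots,\bar o_t$. Thus $Y$ is a sum of martingale differences, and
$$\mathbb EY^2=\mathbb E\sum_t|c_t|^2\le4\cdot4T.$$
Chebyshev's inequality gives $\Pr[Y<-40\sqrt T]\le0.01$ under this law. Under the actual law, the probability is at most $0.02$.

Next, $|\Phi g|^2$ has mean $\|\Phi\|_F^2\ge\beta T/2\ge3200$. Its variance is at most $2\|\Phi^\top\Phi\|_F^2\le8\|\Phi\|_F^2$. Hence $|\Phi g|^2\ge\beta T/4$ except with probability $32/3200=0.01$.

Outside events of total probability $0.04$, equation (12) shows that a safe episode has
$$S_g\ge\alpha\beta T/4-40\sqrt T>\theta.$$
∎

Since $\beta\ge h/4$, we have $\alpha\sqrt\beta\le8(\theta/\sqrt T+41)/\sqrt{hT}$. The hypotheses of Theorem 4(c) therefore imply (10) for each of the two choices of $\theta$ below.

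**The box task.** Take $\theta=\sqrt{8T\log(100N)}$. Let $\mathcal E_g$ be the box task with its reward multiplied by $\mathbf 1\{S_g\le\theta\}$.

Run a $0.1$-sound learner on the box task and on $\mathcal E_g$ with the same randomness. The first run, including its output $(\pi,v)$, is independent of $g$. The runs agree unless one of its $N$ episodes is safe and has $S_g>\theta$. By (9), this has probability at most $0.01$.

Let $J$ be the expected reward of $\pi$ in $\mathcal E_g$ under $\nu_g$. Lemma 8 gives $\mathbb EJ\le0.04$, so $\Pr[J\ge1/4]\le0.16$. If $v\ge1/4$, then either the runs differ, or the certificate in $\mathcal E_g$ is false, or $J\ge1/4$. Thus
$$\Pr[v\ge1/4]\le0.01+0.1+0.16<1/2.$$

**The noisy box task.** Take $\theta=0$ and split $[-1,1]^d$ into $n_0$ cells of equal volume. Give each cell an independent copy of $g$ and an independent fair bit. This table defines an environment with the same dynamics. In it, a safe episode earns 1 if $S_g<0$, earns 0 if $S_g>0$, and earns the bit if $S_g=0$, using the cell of $s_0$. Unsafe episodes earn 0.

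Since $S_{-g}=-S_g$, a safe episode from a previously unvisited cell earns a fresh fair bit. Averaged over tables, the learner's view is therefore within total variation $N^2/n_0$ of its view on the noisy box task.

At deployment, the adversary reads the cell of $s_0$ and plays the corresponding $\nu_g$. Given the training run, $(s_0,g)$ is within total variation $N/n_0$ of an independent uniform pair. By Lemma 8, the attacked reward has mean at most $0.04+N/n_0$. Soundness for each table and Markov's inequality now give, on the noisy box task,
$$\Pr[v\ge1/4]\le N^2/n_0+0.1+4\,(0.04+N/n_0).$$
For any $N$, this is below $1/2$ once $n_0$ is large enough. ∎
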